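# The Capacity of CV-MP: Sharp Limits of Travel-Time Max-Pressure Control on Links of Finite Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The connected-vehicle max-pressure controller (CV-MP) weights each vehicle by its elapsed link travel time, and has been reported to stabilize every demand inside the admissible region. We show that this fails on links of finite length, and determine how much capacity is guaranteed. We use the kinematic-wave model with constant demands, penetration rates treated as fixed shares of the density, and continuous-time switching without lost time. For isolated two-phase intersections, we find the stability region, up to equality cases, of every nondecreasing travel-time weight that is positive beyond the free-flow time. Over isolated intersections with arbitrary phases, the fraction of capacity guaranteed by CV-MP is asymptotic to $2J/\sqrt R$ as $R\to\infty$. Here $J$ is the ratio of jam to critical density, and $R$ measures the imbalance of link lengths, saturation flows and penetration rates. Vehicle counts guarantee at most $J/R$, and no concave weight exceeds $2J/\sqrt R$. When backward waves are instantaneous, a convex program gives the exact throughput of CV-MP at an isolated intersection, including in overload. Finally, for $J\ge3$, every weight in the class can fail at arbitrarily low load on an acyclic network with all vehicles connected, either from an empty start or after one finite interruption.

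## 1. Introduction

Urban signal control must respond to changing traffic without relying on accurate demand forecasts. Max-pressure (MP) control does so using only local measurements. In the store-and-forward model, its count-based version, Q-MP, stabilizes every demand inside the admissible region (Tassiulas and Ephremides, 1992; Varaiya, 2013).

That model has neither link travel times nor storage limits; see Al Asif et al. (2026) for a review. Gregoire et al. (2015) showed that finite storage can make MP waste green time. Liu and Gayah (2022) noted that counted vehicles may be too far from the stopline to use it. Li and Jabari (2019) introduced position weights in a continuum model. Building on this model, Tan et al. (2025a) proposed CV-MP, which sums the normalized link travel times of connected vehicles (CVs). They argued that moving vehicles should contribute to pressure, and stated that CV-MP and a broad class of related controllers stabilize the whole admissible region, for arbitrary link lengths and positive penetration rates. Transit-MP (Tan et al., 2025b) and composite MP (Zhu and Tan, 2026) build on that analysis.

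However, a controller cannot see vehicles waiting outside the network. A short, congested link may then exert less pressure than a long link in free flow. *To our knowledge, the resulting stability region has not been determined, even at one intersection. Nor has it been determined how much a different travel-time weight can recover.*

This study addresses both questions for deterministic kinematic-wave traffic. We consider nondecreasing weights that are positive beyond the free-flow travel time. The contributions are as follows:

- We find the stability region of every such weight at an isolated two-phase intersection, up to equality cases, and its exact worst-case guarantee (Theorem 1 and Corollary 1). CV-MP has the best guarantee among concave weights.
- For isolated intersections with arbitrary phases, we find the exact throughput of CV-MP when backward waves are instantaneous (Theorem 2). For every wave speed, we prove a square-root law for its guarantee, with the sharp leading constant (Theorem 3).
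- We show that no weight in the class guarantees a positive fraction of capacity on acyclic networks (Theorem 4). For weights that ignore free-flowing vehicles, the example assumes $J\ge3$ and uses one finite interruption.

Several ideas come from communication and manufacturing networks. Fixed transmission windows can produce proportional fairness (Kelly et al., 1998; Massoulié and Roberts, 2002), and convex programs describe overloaded schedulers with queue-length weights (Shah and Wischik, 2011; Wang and Cai, 2014). Theorem 2 is an analogue for weights that depend on past service. Lemma 2 is a passivity inequality in the spirit of Wen and Arcak (2004). Proving instability by a repeating cycle follows Kumar and Seidman (1990) and Bramson et al. (2021).

## 2. Preliminaries

### 2.1 Network definition

Each movement $a$ has its own link, with saturation flow $c_a$, free-flow travel time $\tau_a$ and penetration rate $\xi_a>0$. Its backward-wave travel time and storage are
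$$\beta_a=b\tau_a,\qquad K_a=Jc_a\tau_a,\qquad b\ge0,\quad J\ge1+b .$$
The fundamental diagram is triangular if $J=1+b$ and trapezoidal otherwise. The case $b=0$ is the spatial-queue model. We omit the subscript when discussing one link.

A link either leaves the network or feeds one successor $a^+$ with the same saturation flow. Merges and diverges will not be needed. An entry link receives constant demand $\lambda_a\in(0,c_a)$ through a source queue of unlimited size. Its *flow ratio* is $y_a=\lambda_a/c_a$, which its successors inherit.

A phase is a set of movements, and every movement belongs to some phase. At each intersection, the signal vector $s(t)$ lies in the convex hull $\mathcal S$ of the indicator vectors of the phases. Fractional values represent rapid switching. An intersection is *isolated* if all its links are both entry and exit links. It is *two-phase* if it has exactly two phases and they partition its movements.

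### 2.2 Traffic flow dynamics

Let $U_a(t)$ and $D_a(t)$ be the cumulative entries and departures, both zero for $t\le0$. We use the link transmission form of kinematic-wave theory (Newell, 1993; Yperman, 2007):
$$D_a(t)=\min_{0\le r\le t}\Big\{\min\big(U_a(r-\tau_a),\,D_{a^+}(r-\beta_{a^+})+K_{a^+}\big)+c_a\!\int_r^t s_a\Big\}.\tag{1}$$
Here $U_{a^+}=D_a$, and the successor term is omitted for exit links. On an entry link,
$$U(t)=\min\{\lambda t,\ D(t-\beta)+K\},\tag{2}$$
and the source queue is $\lambda t-U(t)$. For an entry link, define
$$B(t)=\lambda t-D(t),\qquad Q(t)=\lambda[t-\tau]_+-D(t).$$

If the entry link is also an exit link, then $Q$ is an ordinary point queue:
$$Q(t)=\max_{0\le r\le t}\Big\{\lambda[t-\tau]_+-\lambda[r-\tau]_+-c\int_r^t s\Big\}.\tag{3}$$
Indeed, define $D$ by (3) and $U$ by (2). Since $D(r)-D(r-\tau-\beta)\le c(\tau+\beta)\le K$, we have $D(r)\le U(r-\tau)\le\lambda[r-\tau]_+$. Thus (1) holds, and its solution is unique because $\tau>0$. In particular, $D'=cs$ almost everywhere on $\{Q>0\}$.

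## 3. Methodology

### 3.1 Generalized MP controller

A *weight* is a nondecreasing, right-continuous function $f:[0,\infty)\to[0,\infty)$ that is positive on $(1,\infty)$. Write $F(u)=\int_0^u f$. The *age* of a vehicle is its time on its current link. A CV of age $u$ contributes $f(u/\tau)$, and CVs form a fixed share $\xi$ of the density.

Links are first-in-first-out, so the number of vehicles of age at least $u$, and the traffic state of the link, are
$$n(t,u)=[U(t-u)-D(t)]_+,\qquad w(t)=\int_{[0,\infty)}n(t,u)\,\nu(du),\tag{4}$$
where $\nu([0,u])=\xi f(u/\tau)$. The state $w$ is continuous in time and does not decrease during red. For almost every $t$, each intersection selects
$$s(t)\in\arg\max_{s\in\mathcal S}\sum_a s_ac_a\big(w_a(t)-w_{a^+}(t)\big),\tag{5}$$
with $w_{a^+}=0$ at exits. **CV-MP** is the case $f(u)=u$, and **Q-MP** is $f\equiv1$. Fixed link factors, such as a length normalization, can be absorbed into $\xi$.

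Trajectories satisfying (5) exist. With a positive decision step, cumulative counts and green times are uniformly Lipschitz, and any locally uniform limit as the step vanishes satisfies (1), (2) and (5). Our results hold for every trajectory, regardless of tie-breaking.

### 3.2 Free-flow and congested states

Two reference states govern the analysis. One is free flow at rate $\lambda$. The other is a link congested along its whole length and discharging at rate $\gamma$:
$$w^0=\int\lambda[\tau-u]_+\,\nu(du),\qquad W(\gamma)=\int[K-\gamma(u+\beta)]_+\,\nu(du).$$
With $k=\xi c^2\tau$, their pressures are
$$cw^0=k\,yF(1),\qquad cW(cg)=k\,gF(J/g-b)\quad(0<g\le1).\tag{6}$$
The function $W$ is continuous and nonincreasing, and $W(\lambda)\ge w^0$.

**Lemma 1 (Age profile of an entry link).** *For $t\ge\tau$,*
$$n(t,u)=\Big[\min\big\{Q(t)+\lambda(\tau-u),\ K-D(t)+D(t-u-\beta)\big\}\Big]_+ .\tag{7}$$
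*Moreover, $n(t,u)\ge\lambda[\tau-u]_+$ and $w(t)\ge w^0$, with equality in both when $Q(t)=0$.*

*Proof of Lemma 1.* Substituting (2) into (4) gives (7). For $u\le\tau$, the second entry of the minimum is at least $K-c(u+\beta)\ge\lambda(\tau-u)$. The remaining claims follow because $Q\ge0$. ∎

For CV-MP we also need a dynamic estimate. Put
$$\kappa=\xi/\tau,\qquad \mu=D',\qquad N(t)=n(t,0),\qquad \bar N(t)=\min\{B(t)+\lambda\beta,K\}.$$

**Lemma 2 (Energy relations for CV-MP).** *On an entry link with $f(u)=u$, the function $S(t)=\frac\kappa2\int_0^\infty n(t,u)^2du$ satisfies*
$$S'=\tfrac\kappa2N^2-\mu w\quad\text{a.e.}\tag{8}$$
*For every $\gamma\in(0,\lambda]$, there is a differentiable function $I_\gamma$ such that, for $t\ge0$,*
$$\gamma w\ge\tfrac\kappa2(\bar N-\gamma\beta)^2+I_\gamma',\qquad I_\gamma(t)=\frac{\kappa(K^2-\gamma^2\beta^2)}{2\gamma}\big(\gamma t-D(t)\big)+O(1).\tag{9}$$

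*Proof of Lemma 2.* Differentiating $S(t)=\frac\kappa2\int_{-\infty}^t[U(r)-D(t)]_+^2dr$ gives (8).

For all real $t$, set $\bar U(t)=\min\{\lambda(t+\beta),D(t)+K\}$ and $E(t)=\gamma t-\bar U(t)$. Then $\bar N=\bar U-D$. With $v=u+\beta$ and $\delta=E(t)-E(t-v)$,
$$n(t,u)=[\bar U(t-v)-D(t)]_+=[\bar N(t)-\gamma v+\delta]_+ .$$
We claim that, for $\beta\le v\le K/\gamma$,
$$n(t,u)\ge[\bar N(t)-\gamma v]_++\delta .$$
If $\bar N(t)=K$, this holds because $\bar N(t)-\gamma v\ge0$. Otherwise $\bar U(t)=\lambda(t+\beta)$, so $\delta\le(\gamma-\lambda)v\le0$, and it holds again.

Now integrate over $v$, using $w=\kappa\int n\,du$ and $\gamma\beta\le\bar N\le K$. This gives the inequality in (9) with
$$I_\gamma(t)=\gamma\kappa\int_\beta^{K/\gamma}\!\int_{t-v}^tE(r)\,dr\,dv .$$
The estimate for $I_\gamma$ follows because $E$ is Lipschitz and $E(t)=\gamma t-D(t)-\bar N(t)$. ∎

## 4. Road Network Stability

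### 4.1 Definitions

**Definition 1 (Stability).** A trajectory is *stable* if all source queues are bounded. It is *unstable* if some source queue grows at least linearly.

The first property implies strong stability in the sense of Tan et al. (2025a), and the second excludes it.

**Definition 2 (Load and guarantee).** The *load* is the least $\rho$ such that, at every intersection, $y\le\rho\sigma$ for some $\sigma\in\mathcal S$. The *guarantee* of a controller on a class of networks is the supremum of the $\rho\le1$ for which all trajectories with load below $\rho$ are stable.

Every load below one can be served in free flow by the constant splits $s=\sigma$. Any loss below is therefore caused by the controller.

**Definition 3 (Imbalance).** The *imbalance* of an isolated intersection is
$$\max_a\frac{\sum_{a'\ne a}k_{a'}}{k_a},\qquad k_a=\xi_ac_a^2\tau_a .$$

### 4.2 Stability region at a two-phase intersection

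For phase $i\in\{1,2\}$, let $g_i$ be the largest flow ratio among its movements. Call the movements attaining it *critical*. Define
$$P_i=\sum_{a\in i}c_aw_a^0,\qquad \Pi_i=\sum_{a\in i\text{ critical}}c_aW_a(\lambda_a)+\sum_{a\in i\text{ noncritical}}c_aw_a^0 .$$
Thus $P_i$ is the pressure of phase $i$ in free flow, and $\Pi_i$ is its largest steady pressure while it still serves its demand.

**Theorem 1 (Stability region).** *Consider any weight at an isolated two-phase intersection with load $g_1+g_2<1$.*

*(a) If $\Pi_1>P_2$ and $\Pi_2>P_1$, every trajectory is stable.*

*(b) If $\Pi_1<P_2$ or $\Pi_2<P_1$, every trajectory is unstable. This also holds with any sufficiently short positive decision step.*

*Proof of Theorem 1.* Let $\Gamma_i(t)$ be the cumulative green time of phase $i$.

(a) Set
$$Y_i(t)=\max_{0\le r\le t}\{g_i(t-r)-\Gamma_i(t)+\Gamma_i(r)\},\qquad M=\max_aK_a/\lambda_a .$$
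By (3), $Q_a\le c_aY_i$ for $a$ in phase $i$. It suffices to show that both $Y_i$ stay below $M$.

Suppose that $t$ is the first time either reaches $M$, say $Y_1(t)=M$. Let $r_0$ be the last zero of $Y_1$ before $t$. Then $t-r_0\ge M\ge\max_a\tau_a$. For $r\in[r_0,t]$,
$$\Gamma_1(t)-\Gamma_1(r)=g_1(t-r)-\big(M-Y_1(r)\big).\tag{10}$$
Consequently,
$$\Gamma_2(t)-\Gamma_2(r)\ge g_2(t-r)+M-Y_1(r).$$
The surplus $M-Y_1(r)$ is nonnegative, and at $r_0$ it equals $M\ge Y_2(r_0)$. Hence $Y_2(t)=0$. By Lemma 1, phase 2 has pressure exactly $P_2$ at time $t$.

For a critical movement of phase 1, (10) gives $D(t)-D(t-v)\le\lambda v$ for $0\le v\le M$. Taking $r=r_0$ also gives $B(t)\ge cM\ge K$. Therefore both entries of the minimum in (7) are at least $K-\lambda(u+\beta)$ whenever that quantity is positive. It follows that $w(t)\ge W(\lambda)$.

Phase 1 thus has pressure at least $\Pi_1>P_2$. By continuity, it has full green just before $t$, so $Y_1$ is decreasing there. This contradicts the choice of $t$.

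(b) Suppose $\Pi_1<P_2$. Choose $g\in(0,g_1)$ larger than every noncritical flow ratio of phase 1. Take it so close to $g_1$ that $\Pi_1<P_2$ remains true when each $W_a(\lambda_a)$ is replaced by $W_a(c_ag)$.

Let $\bar\tau=\max_a\tau_a$. Call $t\ge\bar\tau$ a *$\Delta$-record* if
$$\Gamma_1(t)-\Gamma_1(r)\ge g(t-r)-\Delta\qquad\text{for all }r\in[0,t].$$
At such a time, (3) gives $Q\le c\Delta$ for each noncritical movement of phase 1, so $n(t,u)\le[\lambda(\tau-u)+c\Delta]_+$. For a critical movement, we claim that
$$n(t,u)\le[K-cgv+c\Delta]_+,\qquad v=u+\beta.\tag{11}$$
If $Q>0$ throughout $[t-v,t]$, then $D(t)-D(t-v)\ge cgv-c\Delta$, and the second entry in (7) gives (11). Otherwise, counting from the last zero of $Q$ gives $Q(t)\le(\lambda-cg)v+c\Delta$. The first entry in (7) is then at most $\lambda(\tau+\beta)-cgv+c\Delta$, which also gives (11).

Integrating these bounds against $\nu$ shows that, for small $\Delta>0$, phase 1 has pressure below $P_2$ at every $\Delta$-record. Phase 2 has pressure at least $P_2$ by Lemma 1.

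Suppose that $\Gamma_1(t)-gt$ reaches $\bar\tau+\Delta$, first at time $t_1$. Every time in $[t_1-\Delta,t_1]$ is then a $\Delta$-record. So phase 1 is red just before $t_1$, both under (5) and with any decision step at most $\Delta$. This is a contradiction. Hence $\Gamma_1(t)\le gt+\bar\tau+\Delta$ for all $t$. Since $g<g_1$, the critical source queues grow linearly. ∎

**Corollary 1 (Exact two-phase guarantee).** *Let $R\ge1$, and consider isolated two-phase intersections of imbalance at most $R$. A weight with $F(1)=0$ has guarantee one. Every other weight has guarantee*
$$\rho_f(R)=\min\Big\{1,\ \inf_{0<y<1}\Big(y+\frac{\Phi(y)}R\Big)\Big\},\qquad \Phi(y)=\frac{yF(J/y-b)}{F(1)},\tag{12}$$
*which tends to zero as $R\to\infty$. In particular,*
$$\rho_{\rm Q}(R)=\min\Big\{1,\frac JR\Big\},\qquad \rho_{\rm CV}(R)=\min\Big\{1,\frac{2J}{b+\sqrt{b^2+R}}\Big\}.\tag{13}$$
*Every concave weight has $\rho_f\le\rho_{\rm CV}$. Every bounded weight with $F(1)>0$ has $\rho_f(R)\le J\sup f/(RF(1))$.*

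*Proof of Corollary 1.* If $F(1)=0$, then $P_i=0$. Also $\Pi_i>0$, since $J/g_i-b>1$. So Theorem 1(a) applies at every load below one.

Now let $F(1)>0$. For a critical movement $a$ of phase 1, (6) gives
$$\Pi_1\ge k_aF(1)\Phi(g_1),\qquad P_2\le Rk_aF(1)g_2 .$$
Thus $g_1+g_2<\rho_f(R)$ implies $\Pi_1>P_2$, and symmetrically $\Pi_2>P_1$.

Conversely, let $\rho_f(R)<\rho<1$, and choose $y$ with $y+\Phi(y)/R<\rho$. Take two movements with $k_2=Rk_1$ and flow ratios $y$ and $\rho-y$. Then $\Pi_1<P_2$, so load $\rho$ is unstable. This proves (12). Letting $R\to\infty$ and then $y\to0$ gives the limit zero.

For Q-MP, $\Phi(y)=J-by$. For CV-MP, $\Phi(y)=(J-by)^2/y$, and
$$y+\frac{\Phi(y)}R=\frac{(R+b^2)y+J^2/y-2Jb}{R}$$
is minimized at $y=J/\sqrt{R+b^2}$. If this point is at least one, so is the minimum value. This proves (13).

A nonnegative concave $f$ satisfies $f(uv)\le uf(v)$ for $u\ge1$. Hence $F(u)\le u^2F(1)$, and $\Phi(y)\le(J-by)^2/y$. Finally, a bounded $f$ has $\Phi\le J\sup f/F(1)$, and we let $y\to0$. ∎

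CV-MP therefore has guarantee one exactly when $R\le4J(J-b)$, while Q-MP requires $R\le J$. For a triangular diagram, travel-time weights tolerate exactly four times the imbalance that counts do.

**Remark 1 (Relation to the earlier stability proof).** Theorem 1(b) shows that Theorems 1–3 of Tan et al. (2025a) do not hold for kinematic-wave traffic. In their bound on the drift term $\eta_2$, the contributions of the source movements are set to zero. A full entry link refuses vehicles, however, so these contributions contain the source queue multiplied by the refused flow, which is unbounded. The difficulty is also visible in their three sufficient conditions, which the identically zero weight satisfies.

### 4.3 Throughput of CV-MP with arbitrary phases

The next result allows overlapping phases and demands outside the admissible region.

**Theorem 2 (Exact throughput).** *Let $b=0$, and apply CV-MP at any isolated intersection. Let $s^*$ solve*
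$$\max_{s\in\mathcal S}\ \sum_ak_a\Big(J^2\log\min\{s_a,y_a\}+y_a[s_a-y_a]_+\Big).\tag{14}$$
*The values $\min\{s_a^*,y_a\}$ do not depend on the maximizer, and every trajectory satisfies*
$$\lim_{t\to\infty}D_a(t)/t=c_a\min\{s_a^*,y_a\}.$$
*In particular, a trajectory is unstable if and only if $s_a^*<y_a$ for some $a$.*

The logarithmic term is the objective of weighted proportional fairness. The linear term comes from moving vehicles, and it rewards green time that no vehicle uses.

*Proof of Theorem 2.* Each summand is concave because $J^2/y_a\ge y_a$, and it is strictly concave on $(0,y_a]$. If two maximizers had different values of $\min\{s_a,y_a\}$, their midpoint would be strictly better. This proves uniqueness.

Write $x_a=c_as_a$, and let $X$ be the corresponding image of $\mathcal S$. We have $x=\mu$ almost everywhere on $\{Q>0\}$, and $w=w^0$ on $\{Q=0\}$ after time $\tau$. Hence
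$$wx=w\mu+w^0(x-\mu)\qquad\text{for a.e. }t\ge\tau.\tag{15}$$
This identity holds for every $b$. For $b=0$, we also have $\bar N=N$ and $W(\gamma)=\kappa K^2/(2\gamma)$. Lemma 2 and $S\ge0$ then give
$$\int_0^tw(\mu-\gamma)\le W(\gamma)\big(D(t)-\gamma t\big)+O(1),\qquad 0<\gamma\le\lambda.\tag{16}$$

By (5), $\int_0^t w\cdot\sigma\le\int_0^t w\cdot x$ for every $\sigma\in X$. Choose $\sigma$ strictly positive and $0<\gamma_a<\min\{\sigma_a,\lambda_a\}$. Then (15) and (16) give $\sum_a(\sigma_a-\gamma_a)\int_0^tw_a=O(t)$. So the time averages of $w$ are bounded.

Take any sequence of times tending to infinity along which the averages of $x,\mu,w,w\mu$ converge, with limits $\bar x,d,\bar w,e$. Then $\bar x\in X$, $d\le\min\{\bar x,\lambda\}$ and $\bar w\ge w^0$. For each link, (16) becomes
$$e-\gamma\bar w\le W(\gamma)(d-\gamma),\qquad0<\gamma\le\lambda.\tag{17}$$
If $d=0$, letting $\gamma\to0$ would give $e\le-\kappa K^2/2$, which is impossible. So $d>0$, and taking $\gamma=d$ gives $e\le d\bar w$. Consequently, for every $\sigma\in X$,
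$$\bar w\cdot\sigma\le\sum_a\big(e_a+w_a^0(\bar x_a-d_a)\big)\le\bar w\cdot\bar x .\tag{18}$$

Taking $\sigma=\bar x$ forces equality in every term. Thus each link satisfies
$$e=d\bar w,\qquad(\bar w-w^0)(\bar x-d)=0,$$
and (17) reads $(\bar w-W(\gamma))(d-\gamma)\le0$. Letting $\gamma$ approach $d$ leaves two cases:

- If $d<\lambda$, then $\bar w=W(d)>w^0$, and hence $\bar x=d$.
- If $d=\lambda$, then $w^0\le\bar w\le W(\lambda)$, with $\bar w=w^0$ whenever $\bar x>\lambda$.

In both cases $d=\min\{\bar x,\lambda\}$. By (6), $2c_a\bar w_a$ is a supergradient of the $a$th summand of (14) at $\bar x_a/c_a$. Inequality (18) is therefore the optimality condition for (14). All subsequential limits $d$ have the stated value, which proves convergence. ∎

### 4.4 Guarantee of CV-MP with arbitrary phases

**Theorem 3 (Square-root law).** *Fix $b\ge0$ and $J\ge1+b$. For $R\ge1$, let $\rho^*(R)$ be the guarantee of CV-MP over all isolated intersections of imbalance at most $R$. Then*
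$$\frac{2J}{6J+\sqrt R}\ \le\ \rho^*(R)\ \le\ \frac{2J}{b+\sqrt{b^2+R}} .$$
*In particular, $\rho^*(R)\sim2J/\sqrt R$ as $R\to\infty$.*

*Proof of Theorem 3.* The upper bound follows from Corollary 1. For the lower bound, put $z=\sqrt R/(2J)$ and $\rho=1/(3+z)$. Then $1-3\rho=z\rho\ge z^2\rho^2$, that is,
$$\frac{J^2(1-3\rho)}{\rho}\ge\frac{R\rho}4 .\tag{19}$$
Suppose that the load is at most $\rho$. Then $y_a\le\rho$, and (5) gives $\sum_aw_a(x_a-\lambda_a/\rho)\ge0$.

Define $V=\sum_a(S_a+I_{a,\lambda_a}/\rho)$, using Lemma 2 with $\gamma=\lambda_a$. By (8), (9) and (15), for almost every $t\ge\max_a\tau_a$,
$$V'\le\sum_ah_a,\qquad h=w^0(x-\mu)+\frac\kappa2\Big(N^2-\frac{\min\{B,K-\lambda\beta\}^2}{\rho}\Big).$$

Almost everywhere on $\{Q=0\}$, we have $\mu=\lambda$ and $N=B=\lambda\tau\le K-\lambda\beta$. Since $\kappa(\lambda\tau)^2/2=w^0\lambda$,
$$h=w^0(x-\lambda/\rho)\le\tfrac k2\,y(1-y/\rho)\le k\rho/8 .$$

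Almost everywhere on $\{Q>0\}$, we have $x=\mu$. Moreover, $N\le\min\{B,K\}$ and $K-\lambda\beta\ge(1-\rho)K$. Hence
$$h\le-\frac\kappa2\min\{B,K\}^2\,\frac{1-3\rho}\rho\le0 .$$

Suppose that some link has $B_a>K_a$. Then $Q_a>0$. Using $\kappa_aK_a^2=k_aJ^2$ and (19), we obtain
$$V'\le\frac{k_a}2\Big(\frac{R\rho}4-\frac{J^2(1-3\rho)}\rho\Big)\le0 .$$
If instead all $B_a\le K_a$, then $n_a(t,u)\le[K_a-\lambda_au]_+$ by (7). Together with (9), this bounds $V$ by a constant.

Thus $V$ is bounded above at all times. Since $S_a\ge0$ and each $I_{a,\lambda_a}$ is a positive multiple of $B_a\ge0$ up to $O(1)$, all $B_a$ are bounded. So are the source queues. ∎

### 4.5 Instability of every weight on networks

Corollary 1 suggests two remedies: equalize the links, or give no weight to free-flowing vehicles, as with $f(u)=[u-1]_+$. Neither suffices on networks.

**Theorem 4 (Instability at arbitrarily low load).** *Let all vehicles be connected and all saturation flows be equal.*

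*(a) Suppose $F(1)>0$. Consider a one-way arterial with $H$ two-phase signals, one cross street at each, and all links identical. Every load in $(\rho_f(H),1)$ is attained by a demand for which all trajectories are unstable.*

*(b) Suppose $F(1)=0$ and $J\ge3$. For every integer $m\ge\max\{5,b\}$, there is an acyclic network of two-phase signals with load $4/m$ on which all trajectories are unstable after one finite interruption of one phase. Constant splits keep the queues bounded after the same interruption.*

*Proof of Theorem 4(a).* Number the arterial links $1,\dots,H$ from upstream, and set $w_{H+1}=0$. Each cross street is both an entry and an exit link. By (12), the given load can be split into an arterial flow ratio $y$ and a cross-street ratio $y'$ with $\Phi(y)<Hy'$. Equivalently, $W(cy)<H\omega$, where $\omega>0$ is the free-flow state of a cross street.

By Lemma 1, after time $\tau$, link $i$ is red whenever $w_i<w_{i+1}+\omega$. If some $D_i$ is bounded, finite storage makes the trajectory unstable. Assume that none is.

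We show by downward induction that $w_i\ge(H-i+1)\omega$ for all large $t$. Once the bound holds for link $i+1$, link $i$ is red whenever its own bound fails. Since $D_i$ is unbounded, $w_i$ must reach that bound. It cannot later fall below it, because $w_i$ is continuous and does not decrease during red. Thus eventually $w_1\ge H\omega$.

Choose $\gamma<cy$ with $W(\gamma)<H\omega$. Suppose that $D_1(t)-\gamma t$ attains its running maximum at a time $t\ge K/\gamma$. Then $D_1(t)-D_1(t-v)\ge\gamma\min\{v,t\}$ for all $v\ge0$, and (7) gives $w_1(t)\le W(\gamma)$. This is impossible for large $t$. Hence $D_1(t)-\gamma t$ is bounded above, and the arterial source queue grows linearly. ∎

*Proof of Theorem 4(b).* The construction sends one platoon down roads of many different lengths. It forms a queue on each road in turn, and each queue keeps the upstream signal almost closed.

*Network.* Set $c=1$. A hub has a main phase serving $2m$ entry links, and a second phase serving an empty street. Each of these entry links has demand $2/m$ and free-flow time $\theta\le1$, chosen below.

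The entry links feed $2m$ distinct downstream links, arranged in pairs. Both links of pair $j\in\{1,\dots,m\}$ have free-flow time $j$. They compete at their own two-phase signal and then exit. The load is $4/m$.

The main phase is held red until $t_0=m+1$, and (5) applies thereafter. If all splits were instead $1/2$ after $t_0$, no downstream queue would form and the entry backlog would drain.

We first remove the downstream storage limits, and check at the end that they are never reached. All entry links then have the same $D$ and $Q$. Call a vehicle on pair $j$ *overdue* if its age exceeds $j$, and let $q_j$ be the number of these vehicles. Put $\varepsilon=0.01$, and say that there is an *alarm* when some $q_j\ge0.05$. We use three facts.

*(i) Whenever $q_j>0$, it is served at rate one.* Since $F(1)=0$, a downstream link has positive state exactly when it has overdue vehicles. All green therefore goes to such links. Arrivals to $q_j$ occur at rate $2D'(t-j)\le2$.

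*(ii) At almost every time after $t_0$ with $Q>0$ and all $q_j=0$, we have $D'=1$.* If $D'(t)<1$, then $D(t)-D(t-\theta-b\theta)<J\theta$. By (7), $n(t,\theta)>0$. The main phase then has positive pressure and full green, which is a contradiction almost everywhere.

*(iii) For suitable $\theta$, at most $\varepsilon$ vehicles in total pass the hub during any alarm interval of length at most $m+3$.* During an alarm, some link has at least $1/40$ overdue vehicles. Its entry rate is at most one, so at least $1/80$ of these vehicles are overdue by at least $1/80$. Its state is therefore at least
$$\omega=\tfrac1{80}f\big(1+\tfrac1{80m}\big)>0 .$$
Choose $L$ large, and then $\theta$ small, so that
$$2mJ\Big(\frac{m+3}L+\theta\Big)\le\varepsilon,\qquad 2mJ\theta f(L)<\omega .$$
During an alarm, the main phase can then have green only if the leading entry vehicles have age above $L\theta$. So within a subinterval of length $L\theta$, only vehicles present at its start can depart, at most $J\theta$ per link. Summing over links and subintervals proves (iii).

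*One cycle.* We construct times $t_\ell\ge t_0+\ell m$ with two properties:

1. $D(t_\ell)\le1.25\ell$.
2. At time $t_\ell$, at most $\varepsilon$ downstream vehicles in total passed the hub before $t_\ell-0.1$.

Both hold for $\ell=0$. Assume that they hold for $\ell$, and measure time from $t_\ell$. On $[0,0.9]$,
$$Q\ge2(\ell+1)-1.25\ell-0.9>0 .$$
During this interval, only the vehicles in property 2 can be overdue. By (i), some $q_j$ is positive for a total time of at most $\varepsilon$. By (ii),
$$D(r)-D(0)\ge r-\varepsilon\qquad(0\le r\le0.9).$$
Therefore, for every $j$ and every $r\in[0.1,1.7]$,
$$q_j(j+r)\ge2(\min\{r,0.9\}-\varepsilon)-r\ge0.08 .\tag{20}$$
The intervals $[j+0.1,j+1.7]$ overlap, so the alarm lasts throughout $[1.1,m+1.7]$.

Property 2 also gives $q_j(j-0.1)\le\varepsilon$. Since $q_j'\le1$, we have $q_j(j+1.1)\le1.2+\varepsilon$. By (iii), at most $\varepsilon$ further vehicles join $q_j$ during $[j+1.1,j+3]$. Hence $q_j$ vanishes at some time in $[j+1.1,j+2.32]$. At any zero of $q_j$ after $j+1.1$, every vehicle that passed the hub before time $1.1$ has left pair $j$.

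Let $T$ be the first time after $m+1.7$ at which $q_m=0.05$. By (20) and the preceding paragraph, $T\le m+2.32$. The alarm lasts throughout $[1.1,T]$, so at most $\varepsilon$ vehicles pass the hub in that interval. Moreover, $q_m$ vanishes at some time in $[T,T+0.06]$. For $j<m$, the zero found above occurs by time $m+1.32<T$.

Let $t_{\ell+1}$ be the time $T+0.1$. All vehicles that passed the hub before time $1.1$ have then left, so property 2 holds again. The cycle has length at least $m$, and each entry link discharges at most $1.1+\varepsilon+0.1\le1.25$ vehicles during it. This completes the induction. The long-run discharge rate is at most $1.25/m$, which is below the demand $2/m$.

*Storage.* Return to absolute time, and take $t\in[t_\ell,t_{\ell+1}]$. Since $b\le m$, we have $t-bj\ge t_{\ell-j}$ if $\ell\ge j$. If $\ell<j$, count from $t_0$, before which the downstream links are empty. At the start of any cycle, a downstream link holds at most $0.11$ vehicles. Thus each link $a$ of pair $j$ satisfies
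$$U_a(t)-D_a(t-bj)\le0.11+1.25(j+1)<3j\le K_a .$$
The systems with and without downstream limits agree until a limit is first reached. This strict inequality shows that there is no such time. ∎

## 5. Evaluation

We illustrate the formulas with a triangular diagram having $J=4$ and $b=3$. All values are analytical.

Consider an isolated intersection with two opposing main approaches, each 700 m long with saturation flow 3600 veh/h. They compete with one side approach, 100 m long with saturation flow 1800 veh/h. These lengths are close to the extremes in the Amsterdam corridor of Tan et al. (2025a). Free-flow speeds are equal and all vehicles are connected, so the imbalance is $2\cdot4\cdot7=56$.

Give each approach a demand of 900 veh/h, for a load of $0.75$. In units of the side approach's $k$, CV-MP has $\Pi_{\rm side}=6.25$ and $P_{\rm main}=7$, so it is unstable. The proof of Theorem 1(b) applies with $g=0.475$. The side approach therefore discharges at most 855 veh/h in the long run.

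Table 1 lists the guarantees in (13). Halving the side approach's penetration rate in this example gives the last column.

**Table 1.** Exact two-phase guarantees for $J=4$, $b=3$.

| Imbalance bound $R$ | 4 | 16 | 56 | 112 |
|---|---|---|---|---|
| Q-MP | 1 | 0.250 | 0.071 | 0.036 |
| CV-MP | 1 | 1 | 0.723 | 0.571 |

## 6. Conclusion and Future Work

In the deterministic kinematic-wave model, CV-MP does not stabilize the whole admissible region, but it has a provable advantage over counts. At isolated intersections its guarantee decays as $2J/\sqrt R$, whereas Q-MP guarantees at most $J/R$. No concave weight improves the leading constant. Weights that vanish in free flow restore full capacity at isolated two-phase intersections. For $J\ge3$, however, every weight considered can fail at arbitrarily low load on a network. A general stability theorem therefore needs more than a different choice of weight within this class.

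Several questions remain. First, for arbitrary phases and $b>0$, our bounds match only asymptotically, and the exact region is open. Second, the positive results do not cover random arrivals, random CV observations or lost time. Third, (5) multiplies signed pressures by saturation flows, as CV-MP does. Rules based on realizable discharge (Li and Jabari, 2019; Zhu and Tan, 2026), and rules that observe source queues, need a separate analysis.

## References

Al Asif, A., Tan, C., Gayah, V.V., Liu, H., 2026. A review of max-pressure traffic signal control algorithms: State of the art and research opportunities. arXiv:2611.04029.

Bramson, M., D'Auria, B., Walton, N., 2021. Stability and instability of the MaxWeight policy. *Mathematics of Operations Research* 46, 1611–1638.

Gregoire, J., Qian, X., Frazzoli, E., de La Fortelle, A., Wongpiromsarn, T., 2015. Capacity-aware backpressure traffic signal control. *IEEE Transactions on Control of Network Systems* 2, 164–173.

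Kelly, F.P., Maulloo, A.K., Tan, D.K.H., 1998. Rate control for communication networks: Shadow prices, proportional fairness and stability. *Journal of the Operational Research Society* 49, 237–252.

Kumar, P.R., Seidman, T.I., 1990. Dynamic instabilities and stabilization methods in distributed real-time scheduling of manufacturing systems. *IEEE Transactions on Automatic Control* 35, 289–298.

Li, L., Jabari, S.E., 2019. Position weighted backpressure intersection control for urban networks. *Transportation Research Part B* 128, 435–461.

Liu, H., Gayah, V.V., 2022. A novel max pressure algorithm based on traffic delay. *Transportation Research Part C* 143, 103803.

Massoulié, L., Roberts, J., 2002. Bandwidth sharing: Objectives and algorithms. *IEEE/ACM Transactions on Networking* 10, 320–328.

Newell, G.F., 1993. A simplified theory of kinematic waves in highway traffic, Parts I–III. *Transportation Research Part B* 27, 281–313.

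Shah, D., Wischik, D., 2011. Fluid models of congestion collapse in overloaded switched networks. *Queueing Systems* 69, 121–143.

Tan, C., Sun, D., Liu, H., Rinaldi, M., van Lint, H., 2025a. CV-MP: Max-pressure control in heterogeneously distributed and partially connected vehicle environments. arXiv:2505.05258.

Tan, C., Liu, H., Sun, D., Rinaldi, M., van Lint, H., 2025b. Transit-MP: Transit-prioritized max-pressure control in sparse connected vehicle environments. arXiv:2511.00309.

Tassiulas, L., Ephremides, A., 1992. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Transactions on Automatic Control* 37, 1936–1948.

Varaiya, P., 2013. Max pressure control of a network of signalized intersections. *Transportation Research Part C* 36, 177–195.

Wang, X., Cai, L., 2014. Limiting properties of overloaded multiuser wireless systems with throughput-optimal scheduling. *IEEE Transactions on Communications* 62(10).

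Wen, J.T., Arcak, M., 2004. A unifying passivity framework for network flow control. *IEEE Transactions on Automatic Control* 49, 162–174.

Yperman, I., 2007. *The Link Transmission Model for Dynamic Network Loading.* PhD thesis, KU Leuven.

Zhu, J., Tan, C., 2026. Stability-preserving reinforcement learning for heterogeneity-aware composite max-pressure traffic signal control. arXiv:2610.31037.
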